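\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\MU}{MU}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}

\title{Strategic Obnoxious Facility Location: A 1.3-Approximation for Social Utility and Polylogarithmic Bounds for Minimum Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of one obnoxious facility on a segment by a randomized mechanism that is strategyproof in expectation. For social utility, we give a mechanism with approximation ratio at most $13/10$ for any number $n$ of agents, improving the ratio $1.47359$ of [Chan, Lin, and Wang, 2026]. Their mechanism is universally strategyproof and ours is not. This is unavoidable: we show that universally strategyproof mechanisms have ratio at least $4/3$ for every even $n$. For minimum utility, the known bounds were $\sqrt n+O(1)$ from above and asymptotically $2$ from below, and the same authors suggested that $\sqrt n$ may be the true order. We disprove this with an $O(\log^2 n)$-approximation, and we prove a lower bound of $\Omega(\log n/\log\log n)$. The order $\sqrt n$ is correct for universally strategyproof mechanisms.
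\end{abstract}

\section{Introduction}

In strategic facility location, a planner chooses a site from the locations reported by self-interested agents. Payments are not available, so the planner gives up some efficiency to make truthful reporting optimal~\cite{PT}. In the obnoxious version, the facility is unwanted, like a landfill, and each agent's utility is her distance from it.

Cheng, Yu, and Zhang~\cite{CYZ} introduced the approximation question for this version. For social utility on a segment, they obtained ratio $3$ deterministically and ratio $3/2$ with a lottery over the two endpoints. Deterministic strategyproof mechanisms have at most two possible outcomes~\cite{IN,FS}. As a result, they cannot beat $3$ for social utility and have unbounded ratio for minimum utility. For randomized mechanisms, lower bounds of $2/\sqrt3$ for social utility and, asymptotically, $3/2$ for minimum utility appear in~\cite{FS,FLSWZ}. A uniformly random location is an $O(\sqrt n)$-approximation for minimum utility~\cite{CLWp}.

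The work closest to ours is that of Chan, Lin, and Wang~\cite{CLW}. Their main theorem gives a universally strategyproof $1.47359$-approximation for social utility, in which a random agent chooses between two random candidates. They also prove a lower bound of $105/88$ for social utility. For minimum utility, they prove an upper bound of $\sqrt n+O(1)$ and an asymptotic lower bound of $2$, and they suspect a lower bound of $\Omega(\sqrt n)$.

\subsection{Our Results}

Table~\ref{tab:results} lists our bounds. The main result is a $13/10$-approximation for social utility that is strategyproof in expectation and randomizes over at most four points. For minimum utility, we show that the best ratio is $(\log n)^{\Theta(1)}$. The constants in these logarithmic bounds are weak, so they improve on~\cite{CLW} only for large $n$. For both objectives, our mechanisms beat every universally strategyproof mechanism in the worst case. We do not improve the general lower bound $105/88$ for social utility.

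\begin{table}[ht]
\centering
\caption{Bounds for randomized mechanisms on a segment. SP means strategyproof in expectation.}
\label{tab:results}
\begin{tabular}{llcc}
\toprule
Objective & Bound & Previous best~\cite{CLW} & This paper\\
\midrule
Social utility & Upper, SP & $1.47359$ & $13/10$\\
Social utility & Lower, universally SP & $105/88$ & $4/3$ (even $n$)\\
Minimum utility & Upper, SP & $\sqrt n+O(1)$ & $O(\log^2 n)$\\
Minimum utility & Lower, SP & $2-o(1)$ & $\Omega(\log n/\log\log n)$\\
Minimum utility & Lower, universally SP & $2-o(1)$ & $\Omega(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

We work with the function $x\mapsto\E|x-Y|$, where $Y$ is the random facility location. For social utility, a scoring rule first turns the reports into an affine lower bound on this function. The bound leaves a surplus, which we assign to the two ends of the segment. Agents in a central window are indifferent to how the surplus is split, so their exact reports can be used to split it well.

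\subsection{Additional Related Work}

Several ingredients have earlier sources. Describing a distribution by its expected-distance function is classical in probability~\cite{CW}. Our affine bound uses a truncated quadratic scoring rule~\cite{Brier}. Quadratic lotteries have been used for truthful mechanisms without money~\cite{FT,FM}, and the middle piece of the uniform-threshold kernel in~\cite{CLW} has the same form. Our window is chosen by setting a clipped mean to zero, as in Huber's location estimator~\cite{Huber}. Its incentive properties resemble those of the equal-cost and serial rules for public goods~\cite{Moulin}. Our lower bounds for minimum utility use grids with holes, as does the one in~\cite{CLW}. The new step in Theorem~\ref{thm:mu-lower} is a recursion over many scales.

\section{Preliminaries}

We scale the segment to $[-1,1]$, which does not affect ratios. A profile is a vector $\bx=(x_1,\dots,x_n)\in[-1,1]^n$. A randomized mechanism $f$ assigns to each profile a distribution $f(\bx)$ on $[-1,1]$. Its \emph{utility function} at $\bx$ is
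\[
\phi_{\bx}(t)=\E_{Y\sim f(\bx)}|t-Y|.
\]
The mechanism is \emph{strategyproof} (SP) if $\phi_{\bx}(x_i)\ge\phi_{\hat\bx}(x_i)$ whenever $\hat\bx$ differs from $\bx$ only in coordinate $i$. It is \emph{universally SP} if it is a fixed distribution over deterministic SP mechanisms.

The \emph{social utility} and \emph{minimum utility} of $f$ are
\[
\SU(\bx)=\E_{Y\sim f(\bx)}\sum_i|x_i-Y|,\qquad
\MU(\bx)=\E_{Y\sim f(\bx)}\min_i|x_i-Y|.
\]
Let $\OPT_{\SU}(\bx)$ and $\OPT_{\MU}(\bx)$ be the best values attained by a single location. A mechanism is an \emph{$\alpha$-approximation} if it obtains at least a $1/\alpha$ fraction of the optimum on every profile. These are the definitions used in~\cite{CLW}.

We write $t_+=\max\{t,0\}$ and $\clip(t;b,c)=\min\{\max\{t,b\},c\}$ for $b\le c$, and we set $\sgn0=0$. We need two standard facts.

\begin{lemma}\label{lem:lottery}
A function $\phi:[-1,1]\to\mathbb R$ has the form $\phi(t)=\E|t-Y|$ for a random $Y\in[-1,1]$ if and only if it is convex, $1$-Lipschitz, and satisfies $\phi(-1)+\phi(1)=2$. In that case $\Pr[Y\le t]=(1+\phi'_+(t))/2$ for $-1\le t<1$, where $\phi'_+$ is the right derivative.
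\end{lemma}

\begin{proof}
Each function $|t-y|$ has the three properties, and expectation preserves them. The right derivative of $\E|t-Y|$ is $2\Pr[Y\le t]-1$. Conversely, given $\phi$, the stated formula defines a distribution, with the remaining mass at $1$. Then $\E|t-Y|$ and $\phi(t)$ have the same right derivative and the same sum at $\pm1$, so they coincide.
\end{proof}

\begin{lemma}\label{lem:move}
Let $f$ be SP, and let $\mathbf z$ arise from $\bx$ by changing some reports to the same point $t$. Then $\phi_{\bx}(t)\le\phi_{\mathbf z}(t)$.
\end{lemma}

\begin{proof}
Change one report at a time, and apply SP to that agent with true location $t$.
\end{proof}

\section{Social Utility}

In this section, $X$ is the report of a uniformly random agent and $m=\E X$. Thus $\SU(\bx)=n\,\E\phi_{\bx}(X)$. The sum of distances is convex in the facility location, so an endpoint is optimal and $\OPT_{\SU}(\bx)=n(1+|m|)$.

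\subsection{Upper Bound}

Put $a=\frac37$ and $V=\clip(X/a;-1,1)$. Define the \emph{base line} $\ell$ by
\begin{equation}\label{eq:line}
s=\frac34\,\E V+\frac16\,\E\sgn V,\qquad q=\frac9{56}\,\E V^2,\qquad \ell(t)=1-q+st.
\end{equation}
Then $|s|\le\frac{11}{12}$ and $0\le q\le\frac9{56}$. Since $\ell(-1)+\ell(1)=2-2q$, we must add a surplus of $2q$ at the endpoints to obtain a utility function. We will raise the values at $\pm1$ to $1\pm p$ for a suitable number $p$.

The base line meets the lines $t\mapsto t+p$ and $t\mapsto-t-p$ at
\[
A(p)=\frac{1-q-p}{1-s}\qquad\text{and}\qquad B(p)=-\frac{1-q+p}{1+s},
\]
respectively. Both are strictly decreasing in $p$. The conditions $a\le A(p)\le1$ and $-1\le B(p)\le-a$ hold exactly when $p\in[p^-,p^+]$, where
\begin{equation}\label{eq:range}
p^-=\max\{\ell(1)-1,\ a-\ell(-a)\},\qquad p^+=\min\{\ell(a)-a,\ 1-\ell(-1)\}.
\end{equation}
We have $p^-\le p^+$, because the four required inequalities reduce to $s\le1$, $q\ge0$, $q\le1-a$, and $s\ge-1$. On $[p^-,p^+]$, define the continuous nonincreasing function
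\[
M(p)=\E\clip\bigl(X;B(p),A(p)\bigr).
\]

\begin{mechanism}[Sliding Window]\label{mec:window}
Given the reports, compute $\ell$ and proceed as follows.
\begin{enumerate}
\item If $M(p^+)>0$, set $p=p^+$. If $M(p^-)<0$, set $p=p^-$. Otherwise, let $p$ be the midpoint of the interval of zeros of $M$.
\item Let $U$ be the smallest $t\in[a,A(p)]$ with $\E\min\{X,t\}\ge0$, or $A(p)$ if there is none. Let $L$ be the largest $t\in[B(p),-a]$ with $\E\max\{X,t\}\le0$, or $B(p)$ if there is none.
\item Let $\phi$ equal $\ell$ on $[L,U]$, satisfy $\phi(\pm1)=1\pm p$, and be affine on $[-1,L]$ and on $[U,1]$. Output the distribution on $\{-1,L,U,1\}$ whose utility function is $\phi$.
\end{enumerate}
\end{mechanism}

We check that the last step is valid. If $U=1$, then $A(p)=1$ and $\ell(1)=1+p$, so the definition is consistent. If $U<1$, the slope of $\phi$ on $[U,1]$ lies in $[s,1]$, since $1+p\ge\ell(1)$ and $\ell(U)\ge U+p$. The left side is symmetric. Hence Lemma~\ref{lem:lottery} applies. Convexity and the Lipschitz property also give
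\begin{equation}\label{eq:dominate}
\phi(t)\ge\max\{\ell(t),\,t+p\}=\ell(t)+(1-s)\bigl(t-A(p)\bigr)_+.
\end{equation}
Reflecting all reports about $0$ reflects the output distribution.

\begin{theorem}\label{thm:su-upper}
For every $n\ge1$, the Sliding Window mechanism is strategyproof and is a $\frac{13}{10}$-approximation for social utility.
\end{theorem}

We begin with incentives.

\begin{lemma}\label{lem:sp}
The Sliding Window mechanism is strategyproof.
\end{lemma}

\begin{proof}
Fix an agent with true location $x$. By symmetry, assume $x\ge0$. Symbols with hats refer to the profile after her misreport, and symbols without hats refer to the truthful profile.

A report with clipped and scaled value $v\in[-1,1]$ contributes
\[
\frac34vt-\frac9{56}v^2+\frac t6\sgn v
=\frac9{56}\left(\frac{t^2}{a^2}-\Bigl(v-\frac ta\Bigr)^2\right)+\frac t6\sgn v
\]
to $n(\ell(t)-1)$. This is maximized at $v=\clip(t/a;-1,1)$, so $\hat\ell(x)\le\ell(x)$. If $x\le\hat U$, it follows that $\hat\phi(x)=\hat\ell(x)\le\ell(x)\le\phi(x)$.

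Assume from now on that $x>\hat U$. Then $x>a$ and her truthful value is $v=1$. This value maximizes her contribution for $t\ge a$ and minimizes it for $t\le-a$. Hence
\begin{equation}\label{eq:cross}
\hat\ell\le\ell\ \text{ on }[a,1],\qquad \hat\ell\ge\ell\ \text{ on }[-1,-a].
\end{equation}

We claim that $p\ge\hat p$. Suppose not. By \eqref{eq:range} and \eqref{eq:cross},
\[
\hat p^-\le p^-\le p<\hat p\le\hat p^+\le p^+,
\]
so Step 1 gives $M(p)\le0\le\hat M(\hat p)$. Evaluating \eqref{eq:cross} at $\hat A(\hat p)$ and $\hat B(\hat p)$ shows that $\hat A(\hat p)\le A(\hat p)$ and $\hat B(\hat p)\le B(\hat p)$. Therefore $A(p)>\hat U$ and $B(p)>\hat B(\hat p)$. It follows that
\[
M(p)=\E\clip\bigl(X;B(p),A(p)\bigr)>\E\clip\bigl(\hat X;\hat B(\hat p),\hat U\bigr).
\]
Indeed, the term of every other agent is at least as large on the left, and the deviating agent's term on the left is $\min\{x,A(p)\}>\hat U$. The right side is nonnegative. By Step 2, either $\hat U=\hat A(\hat p)$ and it equals $\hat M(\hat p)$, or it is at least $\E\min\{\hat X,\hat U\}\ge0$. This contradicts $M(p)\le0$ and proves the claim.

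If $\hat U=\hat A(\hat p)$, then $\hat\phi(x)=x+\hat p\le x+p\le\phi(x)$ by \eqref{eq:dominate}. Otherwise,
\[
\E\min\{X,\hat U\}\ge\E\min\{\hat X,\hat U\}\ge0,
\]
so $U\le\hat U$. Both $\phi$ and $\hat\phi$ are then affine on $[\hat U,1]$. At the ends of this interval, $\phi(\hat U)\ge\ell(\hat U)\ge\hat\ell(\hat U)=\hat\phi(\hat U)$ and $\phi(1)=1+p\ge\hat\phi(1)$. Thus $\phi(x)\ge\hat\phi(x)$.
\end{proof}

For the approximation ratio, put $\beta=\frac{10}{13}$ and $u=\E V$, and note that $q<1-\beta$. The next lemma contains all of the numerical work. In its main application, $2q\eta$ is the average utility that the agents receive from the surplus.

\begin{lemma}\label{lem:key}
Let $0\le\eta\le\Pr[V=1]$, and suppose that $w=au+(1-a)\eta$ is nonnegative. Then
\[
1-q+sw+2q\eta\ge\beta(1+w).
\]
\end{lemma}

\begin{proof}
Let $\delta=1-2\eta\in[-1,1]$, so that $u=(7w-2+2\delta)/3$. We must show that
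\[
\Delta:=sw-\delta q-\beta w+1-\beta\ge0.
\]
We will compare $\Delta$ with
\begin{align*}
H&:=\Bigl(\frac34u-\frac\delta6\Bigr)w-\frac9{56}\delta(1-\delta-u)-\beta w+1-\beta\\
&=\frac74w^2-\Bigl(\frac{33}{26}-\frac{17}{24}\delta\Bigr)w+\frac3{13}-\frac{15}{56}\delta(1-\delta)\\
&\ge\frac3{4732}-\frac{\delta}{91}+\frac{113}{576}\delta^2,
\end{align*}
where the last line is the minimum over real $w$. Since $\frac1{91}$ and $\frac9{448}-\frac1{91}$ both lie in $(0,0.011)$,
\begin{equation}\label{eq:H}
\min\Bigl\{H,\ H+\frac9{448}\delta(1+\delta)\Bigr\}\ge0.0006-0.011|\delta|+0.19\,\delta^2>0.
\end{equation}
The final inequality holds because $0.011^2<4\cdot0.0006\cdot0.19$.

\paragraph{Case 1: $\delta<0$.}
We have $\E\sgn V\ge2\eta-1=-\delta$, so $s\ge\frac34u-\frac\delta6$. Also $\E(V+\frac12)^2\ge\frac94\eta$, which rearranges to
\[
\E V^2\ge1-\delta-u-\frac{1+\delta}8.
\]
Hence $\Delta\ge H+\frac9{448}\delta(1+\delta)$, which is positive by \eqref{eq:H}.

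\paragraph{Case 2: $\delta\ge0$.}
Let $z=1-\E|V|$. Since $\E|V|=2\E V_+-u\ge2\eta-u$, we have $0\le z\le\delta+u$. Every $v\in[-1,1]$ satisfies $\sgn v\ge v-(1-|v|)$ and $v^2\le|v|$. Therefore
\[
\Delta\ge\Bigl(\frac{11}{12}u-\frac z6\Bigr)w-\frac9{56}\delta(1-z)-\beta w+1-\beta.
\]
The right side is affine in $z$, so it suffices to check $z=\delta+u$ and $z=0$. At $z=\delta+u$ it equals $H>0$. At $z=0$ it equals
\[
(1-\delta)\Bigl(\frac{77}{36}w^2-\frac{323}{234}w+\frac3{13}\Bigr)
+\delta\Bigl(\frac{77}{36}w^2-\frac{10}{13}w+\frac{51}{728}\Bigr).
\]
Both quadratics have negative discriminant, since $(\frac{323}{234})^2<1.91<\frac{77}{39}$ and $\frac{100}{169}<0.595<\frac{187}{312}$. So this value is positive as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:su-upper}]
Lemma~\ref{lem:sp} gives strategyproofness. By symmetry, assume $m\ge0$. We must show that $W:=\E\phi(X)\ge\beta(1+m)$.

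If $s\ge\beta$, then $W\ge\ell(m)=1-q+sm\ge\beta(1+m)$. So assume $s<\beta$. Let $g=\Pr[X\ge a]=\Pr[V=1]$. Then
\begin{equation}\label{eq:key}
(\beta-s)\bigl(au+(1-a)\eta\bigr)\le1-\beta-q+2q\eta\qquad\text{for all }\eta\in[0,g].
\end{equation}
This is Lemma~\ref{lem:key} when the left side is nonnegative, and it is immediate otherwise. Write $\pi(t)=\E(X-t)_+$, so that $m-\pi(t)=\E\min\{X,t\}$. In particular,
\begin{equation}\label{eq:mean}
m-\pi(a)\le au.
\end{equation}
If $M(p)>0$, then $p=p^+$. Hence the following three cases are exhaustive.

\paragraph{Case 1: $M(p)\le0$.}
Here $m-\pi(A(p))=\E\min\{X,A(p)\}\le M(p)\le0$. By \eqref{eq:dominate},
\[
W\ge1-q+sm+(1-s)\pi(A(p))\ge1-q+m\ge\beta(1+m).
\]

\paragraph{Case 2: $p=\ell(a)-a$.}
Here $A(p)=a$, so \eqref{eq:dominate} gives $W\ge1-q+sm+(\beta-s)\pi(a)$. Using \eqref{eq:mean}, and then \eqref{eq:key} with $\eta=0$, we obtain
\[
W-\beta(1+m)\ge1-\beta-q-(\beta-s)\bigl(m-\pi(a)\bigr)\ge1-\beta-q-(\beta-s)au\ge0.
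\]

\paragraph{Case 3: $M(p)>0$ and $p=1-\ell(-1)$.}
Here $B(p)=-1$, so $\E\min\{X,A(p)\}=M(p)>0$. By Step 2 and continuity, $U<1$, and either $U=a$ or $\E\min\{X,U\}=0$. Moreover $\phi(1)=\ell(1)+2q$. Thus
\[
W\ge1-q+sm+2q\eta,\qquad\text{where }\eta=\frac{\pi(U)}{1-U}\in[0,g].
\]
It remains to prove
\begin{equation}\label{eq:goal}
(\beta-s)m\le1-\beta-q+2q\eta.
\end{equation}
If $U=a$, then $m\le au+(1-a)\eta$ by \eqref{eq:mean}, and \eqref{eq:goal} follows from \eqref{eq:key}.

Otherwise $0=\E\min\{X,U\}\le au+(U-a)g$, which gives $(1-U)g\le au+(1-a)g$. By \eqref{eq:key}, the inequality
\[
(\beta-s)(1-U)\theta\le1-\beta-q+2q\theta
\]
holds at $\theta=g$. It also holds at $\theta=0$, so by linearity it holds at $\theta=\eta$. Since $m=\pi(U)=(1-U)\eta$, this is \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound}

No distribution over deterministic SP mechanisms matches Theorem~\ref{thm:su-upper}.

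\begin{theorem}\label{thm:su-lower}
For every even $n$, every universally strategyproof mechanism has approximation ratio at least $\frac43$ for social utility.
\end{theorem}

\begin{proof}
Consider a deterministic SP mechanism. Let $y(b,c)$ be its outcome when the first $n/2$ agents report $b$ and the others report $c$. Put $y_0=y(-\frac13,\frac13)$, $y_1=y(-\frac13,1)$, and $y_2=y(-1,\frac13)$.

If $y_1<-\frac13$, Lemma~\ref{lem:move} gives $|y_0-\frac13|\ge|y_1-\frac13|>\frac23$, so $y_0<-\frac13$. Symmetrically, $y_2>\frac13$ forces $y_0>\frac13$. These cannot both happen. Thus, on at least one of the profiles $(-\frac13,1)$ and $(-1,\frac13)$, the facility lies between the two groups and the social utility is $\frac23n$. Both profiles have optimum $\frac43n$, so their social utilities sum to at most $2n$. This bound is preserved by averaging over deterministic mechanisms. Hence one of the two profiles has expected social utility at most $n$.
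\end{proof}

\section{Minimum Utility}

\subsection{Upper Bound}

The mechanisms of~\cite{CLWp,CLW} for minimum utility ignore the reports. Ours scans the segment from each end to the center and adds probability wherever a smoothed maximum of the gaps seen so far increases.

Let $k=\log_2(n+3)\ge2$. For $t\in[-1,0]$, the reports in $(-1,t)$ cut $[-1,t]$ into at most $n+1$ \emph{pieces}. If their lengths are $z_1,z_2,\dots$, put $\Lambda_{\bx}(t)=(\sum_jz_j^k)^{1/k}$. For $t>0$, put $\Lambda_{\bx}(t)=\Lambda_{\bx}(0)$. This function is nondecreasing and Lipschitz, takes values in $[0,1]$, and vanishes at $-1$. Define
\[
F_{\bx}(t)=\frac{\ln\bigl(1+(n+1)\Lambda_{\bx}(t)\bigr)}{\ln(n+2)}\in[0,1],
\qquad
\psi_{\bx}(t)=(1-t)\int_{-1}^tF_{\bx}(y)\,dy.
\]

\begin{mechanism}[Gap Scan]
Given $\bx$, output the distribution with utility function
\[
\phi_{\bx}(t)=\frac{1+t^2}2+\frac{\psi_{\bx}(t)+\psi_{-\bx}(-t)}4.
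\]
\end{mechanism}

\begin{theorem}\label{thm:mu-upper}
For every $n\ge1$, the Gap Scan mechanism is well defined and strategyproof. Its approximation ratio for minimum utility is at most $2048\log_2(n+3)\ln(n+2)$.
\end{theorem}

\begin{proof}
We first check the conditions of Lemma~\ref{lem:lottery}. The function $\psi_{\bx}$ has a Lipschitz derivative. Since $F'_{\bx}$ vanishes on $(0,1]$, almost everywhere
$\psi_{\bx}''=(1-t)F_{\bx}'-2F_{\bx}\ge F_{\bx}'-2$. Therefore
\begin{equation}\label{eq:density}
\phi_{\bx}''(t)\ge\frac{F_{\bx}'(t)+F_{-\bx}'(-t)}4\ge0.
\end{equation}
Also $\psi_{\bx}(\pm1)=0$, $\psi_{\bx}'(-1)=0$, and $\psi_{\bx}'(1)\le0$. Hence $\phi_{\bx}(\pm1)=1$, $\phi_{\bx}'(-1)\ge-1$, and $\phi_{\bx}'(1)\le1$. So the distribution exists, and it has density $\phi_{\bx}''/2$ on $(-1,1)$.

Next, consider an agent at $x$. For $y\le x$, her truthful report makes no cut in $(-1,y)$, so a misreport can only add a cut there. Splitting a piece does not increase the sum of $k$-th powers. Thus a misreport cannot increase $F_{\bx}(y)$ for any $y\le x$, and so it cannot increase $\psi_{\bx}(x)$. By reflection, it cannot increase $\psi_{-\bx}(-x)$ either. This proves strategyproofness.

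For the ratio, write $\Lambda=\Lambda_{\bx}$, $\lambda=\Lambda(0)$, and $\theta=\lambda/16$. The longest piece of $[-1,0]$ shows that $\lambda\ge1/(n+1)$. Hence
\begin{equation}\label{eq:F}
F_{\bx}'\ge\frac{\Lambda'}{2\lambda\ln(n+2)}.
\end{equation}
On a piece $[c,c+z]$ of $[-1,0]$, we have $\Lambda(y)^k=\Lambda(c)^k+(y-c)^k$. Call a point $y$ of this piece \emph{early} if $y-c\le(1-1/k)z$, and \emph{shallow} if $y-c<\theta$.

The early part of each piece carries a fraction $(1-1/k)^k\ge\frac14$ of the increase of $\Lambda^k$ on that piece. By concavity of the $k$-th root, it carries at least a quarter of the increase of $\Lambda$. So the integral of $\Lambda'$ over all early points is at least $\lambda/4$.

Over all shallow points, $\Lambda^k$ increases by at most $(n+1)\theta^k\le(2\theta)^k$. The derivative of the $k$-th root is decreasing, so the integral of $\Lambda'$ over these points is at most $2\theta=\lambda/8$.

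A point that is early and not shallow is at distance at least $\theta$ from the left end of its piece, and at least $z/k\ge\theta/k$ from the right end. With \eqref{eq:F}, this gives
\[
\int_{-1}^0\min_i|x_i-y|\,F_{\bx}'(y)\,dy\ge\frac\theta k\cdot\frac\lambda8\cdot\frac1{2\lambda\ln(n+2)}=\frac{\lambda}{256\,k\ln(n+2)}.
\]
The same bound holds for $-\bx$. By \eqref{eq:density},
\[
\MU(\bx)\ge\frac{\Lambda_{\bx}(0)+\Lambda_{-\bx}(0)}{2048\,k\ln(n+2)}.
\]
Finally, the open interval between an optimal location and its nearest agent contains no report. Its part in each half of the segment lies within one piece. Thus $\OPT_{\MU}(\bx)\le\Lambda_{\bx}(0)+\Lambda_{-\bx}(0)$.
\end{proof}

\subsection{Lower Bound}

We now show that no constant ratio is possible.

\begin{theorem}\label{thm:mu-lower}
Let $K\ge28$ be an integer and let $n>2(4K^3)^K$. No strategyproof mechanism for $n$ agents is a $\frac K{28}$-approximation for minimum utility. Consequently, every strategyproof mechanism has ratio $\Omega(\log n/\log\log n)$.
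\end{theorem}

Fix an SP mechanism. Let $G$ be the grid of $n$ equally spaced points from $-1$ to $1$, with spacing $\gamma\le(4K^3)^{-K}$. Put
\[
r_j=\gamma K^j,\qquad d_j=2(4K^2)^{-j},\qquad\varepsilon=2r_K\le d_K.
\]
Call $S\subseteq G$ \emph{dense} if every point of $[-1,1]$ is within $\varepsilon$ of $S$. For nonempty $S\subseteq G$, let $\Phi_S$ be the pointwise maximum of $\phi_{\bx}$ over the finitely many profiles whose set of reported points is exactly $S$. Each $\Phi_S$ is convex and $1$-Lipschitz. The next lemma compares these functions.

\begin{lemma}\label{lem:sets}
Let $\emptyset\ne T\subseteq S\subseteq G$ and $t\in[-1,1]$.
\begin{enumerate}
\item[(a)] If $T$ is dense, then $\Phi_S(t)\le\Phi_T(t)+2\varepsilon$.
\item[(b)] If $t$ and $S\setminus T$ lie in a common interval of length $d$, then $\Phi_T(t)\le\Phi_S(t)+2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $z\in T$ within $\varepsilon$ of $t$. In a profile with report set $S$, move all agents in $S\setminus T$ to $z$. The new report set is $T$, so Lemma~\ref{lem:move} gives $\Phi_S(z)\le\Phi_T(z)$. Now use the Lipschitz property twice.

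For (b), let $R\subseteq G$ be nonempty and $z\in G\setminus R$. Since $|R|<n$, every profile with report set $R$ has two agents at the same point. Moving one of them to $z$ shows that $\Phi_R(z)\le\Phi_{R\cup\{z\}}(z)$. Start at $t$, visit and add the points of $S\setminus T$ from left to right, and return to $t$. This walk has length at most $2d$, so the Lipschitz property gives (b).
\end{proof}

The proof of the theorem opens $K$ holes of increasing size in the grid. Each hole must receive some probability, and this narrows the range of slopes available in a small interval nearby. Eventually no slope is left.

\begin{proof}[Proof of Theorem~\ref{thm:mu-lower}]
Suppose the mechanism is a $\frac K{28}$-approximation. For $j=0,\dots,K$, we construct a set $S_j\subseteq G$, a closed interval $I_j\subseteq[-1,1]$ of length $d_j$, and numbers $\sigma_j,\tau_j$ with $\tau_j-\sigma_j=2-3j/K$, such that:
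\begin{enumerate}
\item[(i)] every point of $[-1,1]$ is within $2r_j$ of $S_j$;
\item[(ii)] for every dense $T\subseteq S_j$ with $S_j\setminus T\subseteq I_j$, every chord of $\Phi_T$ within $I_j$ has slope at least $\sigma_j$ and at most $\tau_j$.
\end{enumerate}
For $j=K$ this is a contradiction, since $T=S_K$ is dense and $\tau_K<\sigma_K$.

Start with $S_0=G$, $I_0=[-1,1]$, $\sigma_0=-1$, and $\tau_0=1$. Given stage $j<K$, write
\[
S=S_j,\qquad r=r_{j+1},\qquad D=\frac{d_j}{4K},\qquad \xi=\frac DK=d_{j+1}.
\]
Then $2r\le\varepsilon\le\xi$. For a function $\Phi$, let $\nabla\Phi(h)=\Phi(h+D)+\Phi(h-D)-2\Phi(h)$.

Divide $I_j$ into $K$ intervals of length $4D$. Since $\Phi_S$ is convex and $1$-Lipschitz, the values of $\nabla\Phi_S$ at their midpoints sum to at most $2D$. Choose a midpoint $h$ with $\nabla\Phi_S(h)\le2\xi$, and set
\[
S_{j+1}=S'=S\setminus(h-r,h+r).
\]
We have $2r_j=2r/K\le r/2$. So every point at distance at least $3r/2$ from $h$ remains within $2r/K$ of $S'$. Every other point is within $3r/2$ of one of $h\pm3r/2$, and thus within $2r$ of $S'$. This proves (i), and $S'$ is dense.

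Take any profile $\bx$ with report set $S'$, and let $P$ be the probability that its outcome $Y$ satisfies $|Y-h|<3r/2$. The optimum is at least $r$, so $28r/K\le2rP+2r/K$. Hence $P\ge13/K$, and
\[
\nabla\phi_{\bx}(h)=2\,\E\bigl(D-|Y-h|\bigr)_+\ge2P(D-\xi)\ge24\xi.
\]
Choosing $\bx$ to attain $\Phi_{S'}(h)$ gives $\nabla\Phi_{S'}(h)\ge24\xi$. The difference $\Psi=\Phi_{S'}-\Phi_S$ therefore has $\nabla\Psi(h)\ge22\xi$. Also $\Psi(h)\ge-2\xi$ by Lemma~\ref{lem:sets}(a). It follows that $\Psi(h+D)+\Psi(h-D)\ge18\xi$.

Suppose first that $\Psi(c)\ge9\xi$ for $c=h+D$. Set $I_{j+1}=[c,c+\xi]\subseteq I_j$. Let $T'\subseteq S'$ be dense with $S'\setminus T'\subseteq I_{j+1}$, and let $T=T'\cup(S\setminus S')$. Property (ii) at stage $j$ applies to both $T$ and $T'$. Note that $S\setminus T\subseteq I_{j+1}$ and $T\setminus T'\subseteq[h-r,h+r]$. By Lemma~\ref{lem:sets},
\begin{align*}
\Phi_{T'}(c)&\ge\Phi_{S'}(c)-2\xi\ge\Phi_S(c)+7\xi\ge\Phi_T(c)+5\xi,\\
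\Phi_{T'}(h)&\le\Phi_T(h)+4r\le\Phi_T(h)+2\xi.
\end{align*}
So the chord of $\Phi_{T'}$ over $[h,c]$ has slope at least $\sigma_j+3\xi/D=\sigma_j+3/K$. By convexity, so does every chord of $\Phi_{T'}$ within $I_{j+1}$. These chords still have slope at most $\tau_j$. Thus (ii) holds with $\sigma_{j+1}=\sigma_j+3/K$ and $\tau_{j+1}=\tau_j$.

Otherwise $\Psi(h-D)\ge9\xi$. The reflected argument then gives (ii) with $I_{j+1}=[h-D-\xi,h-D]$, $\sigma_{j+1}=\sigma_j$, and $\tau_{j+1}=\tau_j-3/K$. This completes the construction.

Finally, the largest $K$ with $n>2(4K^3)^K$ is $\Theta(\log n/\log\log n)$.
\end{proof}

The bound suspected in~\cite{CLW} does hold for universally SP mechanisms. We use the known fact that, for fixed $n$, a deterministic SP mechanism on a segment has at most two distinct outcomes over all profiles~\cite[Theorem~4]{FS}; see also~\cite{IN,FLSWZ}.

\begin{theorem}\label{thm:mu-universal}
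For $n\ge2$, every universally strategyproof mechanism has approximation ratio at least $\lfloor\sqrt{n-1}\rfloor/3$ for minimum utility.
\end{theorem}

\begin{proof}
Let $b=\lfloor\sqrt{n-1}\rfloor$. Divide the segment into $b$ equal intervals with interiors $J_1,\dots,J_b$, and take the grid of $b^2+1\le n$ equally spaced points from $-1$ to $1$. Let $\bx^i$ be a profile that occupies exactly the grid points outside $J_i$. Its optimum is at least $1/b$.

A deterministic SP mechanism maps $\bx^i$ into $J_i$ for at most two indices $i$. So, for some $i$, the given mechanism does this with probability at most $2/b$. The distance to the nearest agent is at most $1/b$ in $J_i$ and at most $1/b^2$ elsewhere. Hence $\MU(\bx^i)\le3/b^2$.
\end{proof}

\section{Conclusion}

For mechanisms that are strategyproof in expectation, the best ratio for social utility over all $n$ now lies between $105/88$ and $13/10$. For minimum utility, it lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. Both gaps remain open. For universally strategyproof mechanisms, the best ratio for minimum utility is $\Theta(\sqrt n)$, while the best ratio for social utility is only known to lie between $4/3$ and $1.47359$.

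\end{document}
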